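# Nearly Tight Query Bounds for Polarization and Disagreement Minimization in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a network must be inspected to choose $k$ new edges that minimize polarization plus disagreement in the Friedkin–Johnsen (FJ) model within a factor $1+\epsilon$. The opinions and candidate edges are given. The network is a simple unweighted undirected graph with $n$ nodes and at most $m$ edges, $n\le m\le n^2$, and is accessed by queries. When $k/n$ and $\epsilon$ are below an absolute constant, the randomized query complexity is

$$
\min\Big\{\,m,\ \ \frac{n}{\epsilon^2},\ \ n\Big(\frac k\epsilon\Big)^{2/3}+\frac{k}{\epsilon^2}\,\Big\}
$$

up to a factor $O(\log^2 n)$. The lower bound holds for every algorithm, so it limits any improvement of recent forest sampling methods for this task. The upper bound improves on spectral sparsification when $k$ is much smaller than $\epsilon^{-2}$ and $n$. Both bounds count queries, not running time.

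## 1 Introduction

Recommending links is a standard way to reduce polarization in a social network. In the FJ model [3], Zhu, Bao and Zhang [2] formulated it as the Polarization and Disagreement Minimization Problem (PDMin): add $k$ edges from a candidate set $E_C$ so that the resulting polarization–disagreement index is as small as possible. Their greedy algorithm reads the whole graph.

Sun, Sun, Zhou and Zhang [1] showed that the greedy steps can be estimated from partial rooted forests. Their algorithm takes $O(r|E_C|kl)$ time, where $r$ measures the size of a forest, and $l\approx\epsilon^{-2}$ forests estimate a marginal gain to absolute error $\epsilon$. This guarantee concerns individual gains. It leaves open how few queries suffice to return a nearly optimal *set*, and whether the sampling cost $\epsilon^{-2}$ per node is needed. The dependence on $\epsilon$ matters, because $k\ll n$ edges often change the index by only a small fraction.

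We answer these questions in the worst case, up to logarithmic factors. For simple unweighted undirected graphs with $n$ nodes and at most $m$ edges, where $n\le m\le n^2$, define

$$
Q=\min\{m,\ n\epsilon^{-2},\ n(k/\epsilon)^{2/3}+k\epsilon^{-2}\}.
$$

Our contributions are the following.

- **Lower bound (Theorem 6.5).** When $k/n$ and $\epsilon$ are below an absolute constant, every randomized algorithm that approximates the minimum index within $1+\epsilon$ needs $\Omega(Q)$ queries. In particular, no algorithm with this guarantee is sublinear in $n$.
- **Matching upper bound (Theorem 5.1).** With $O(Q\log^2 n)$ expected queries we build a weighted subgraph that preserves the index after *every* addition of at most $k$ edges, up to relative error $\epsilon$ and one common shift. Minimizing on this subgraph solves PDMin without further queries. We do not bound the time of that last step.
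- **Other criteria (Proposition 6.6).** Optimizing can be polynomially cheaper than evaluating. For $k=1$ and a suitable $\epsilon=\Theta(n^{-1/2})$, PDMin takes $\widetilde O(n^{4/3})$ queries, while estimating the index to the same accuracy takes $\Omega(n^2)$. In contrast, any finite-factor approximation of the *decrease* of the index, or of the weighted opinion minimization problem of [1], takes $\Omega(m)$ queries, already for $k=1$.

## 2 Related Work

Sublinear algorithms for FJ opinions and related quantities, with absolute error, appear in [1, 5, 6]. Feng, Li and Peng [6] also prove a lower bound for estimating one opinion on weighted graphs. We know of no earlier query lower bound for choosing edges.

Musco, Musco and Tsourakakis [4] observed that spectral sparsifiers preserve the index. Lee [8] obtained sparsifiers with an additive identity error from $\widetilde O(n/\epsilon^2)$ queries. The term $n/\epsilon^2$ in our upper bound follows from effective resistance sampling [7] and a known bound on the forest matrix [11], and we claim no novelty for it. Apart from reading the graph, it is the best earlier bound that we know for our task. Treating low-degree nodes exactly and sampling the others is familiar from sketches of quadratic forms [9]. Lemma 4.3 is a discrete form of Moser's logarithmic estimate [15].

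Our hard instances hide bits in degree-preserving edge swaps, as in [8], arranged as a 2-lift [12]. Cui, Wei and Yang [10] use swap counts to prove tight bounds for one effective resistance, where the exponent $2/3$ also occurs. PDMin raises an additional difficulty: a solution can spread its edges over many parts of the graph, which dilutes the effect of each hidden quantity. We prevent this by attaching an expander that rewards taking all candidate edges of a part together.

## 3 Preliminaries

### 3.1 Graph and Laplacian Matrix

Let $G=(V,E)$ be a simple unweighted undirected graph with $n\ge2$ nodes, at most $m$ edges, degrees $d_v$ and Laplacian $L$. For a node pair $e=\{u,v\}$, put

$$
b_e=\mathbf e_u-\mathbf e_v,\qquad \nabla_e x=b_e^\top x,\qquad d_e=\min\{d_u,d_v\}.
$$

For a set $T$ of pairs, $B_T$ is the matrix with columns $b_e$, $e\in T$. We write $\|x\|_A^2=x^\top Ax$. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to absolute constant factors.

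### 3.2 Friedkin–Johnsen Model

Let $M=I+L$ and let $\Omega=M^{-1}=(\omega_{uv})$ be the forest matrix. Internal opinions $s$ give expressed opinions $z=\Omega s$. For every graph with nonnegative weights, $\Omega$ is symmetric and doubly stochastic, and $\omega_{wv}\le\omega_{vv}$ [16]. For simple unweighted graphs, $\omega_{vv}\le 2/(2+d_v)$ [11]. Thus $g_w=\Omega\mathbf e_w$ satisfies $0\le g_w(v)\le 2/d_v$. Also $b_e^\top\Omega b_e\le4/d_e$. Together with Cauchy–Schwarz, these facts give

$$
|\nabla_e g_w|\le \frac{2}{d_e},\qquad (\nabla_e x)^2\le\frac{4}{d_e}\|x\|_M^2 \qquad (e\in E). \tag{1}
$$

Unless stated otherwise, $s$ denotes the mean-centered opinion vector. The polarization–disagreement index after adding $T$ is

$$
J(T)=s^\top(M+B_TB_T^\top)^{-1}s=\min_y\big\{\|s-B_Ty\|_\Omega^2+\|y\|_2^2\big\}, \tag{2}
$$

where the second equality is Woodbury's identity. Ratios of indices do not change when $s$ is scaled. Any real vector with sum zero can therefore be realized, up to scale, by opinions in $[0,1]$.

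For a weighted graph $H$ on $V$, we define $M_H$, $\Omega_H$ and $J_H$ in the same way. Added edges always have weight one.

### 3.3 Query Model

> **Problem 1 ($\epsilon$-PDMin).** Given $V$, $m$, $s$, $k$, $\epsilon$, a set $E_C$ of at least $k$ non-edges, and query access to $G$, find $T\subseteq E_C$ with $|T|=k$ such that $J(T)\le(1+\epsilon)J(T')$ for all $T'\subseteq E_C$ with $|T'|=k$.

A query returns the degree of a node, a specified entry of an adjacency list, or whether two nodes are adjacent. Our algorithm uses only the first two types. Our lower bounds allow all three.

## 4 Edge Sampling for Approximating the Forest Matrix

In this section we approximate the entries of $\Omega$, and then its product with one prescribed vector. Throughout, $K\ge C_0\log n$ for a large constant $C_0$, and $E_K=\{e\in E:d_e>K\}$. The concentration inequalities are stated in the Appendix. Each application fails with probability at most $n^{-10}$. We use $O(n^2)$ of them and say "with high probability" for their intersection.

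### 4.1 Sampling with Node Budgets

Given budgets $t_v\ge K$, the procedure $\mathrm{Sample}(t)$ reads each entry of the list of $v$ independently with probability $\min\{1,t_v/d_v\}$. An edge $e$ is then seen at least once with a known probability $p_e$, independently of other edges. If it is seen, it enters the output $H$ with weight $1/p_e$. Once the degrees are known, the expected number of queries is at most $\sum_vt_v$.

Call $e=\{u,v\}$ *uncertain* if $p_e<1$. Such an edge lies in $E_K$ and satisfies

$$
1/p_e\le\min\{d_u/t_u,\ d_v/t_v\}\le d_e/K. \tag{3}
$$

If $\xi_e$ indicates that $e$ is seen, then

$$
\Delta:=M-M_H=\sum_{e\text{ uncertain}}(1-\xi_e/p_e)\,b_eb_e^\top .
$$

The coefficients are independent and centered. Their absolute values and variances are at most $1/p_e$.

The first lemma shows that a column of $\Omega$ has little energy on the uncertain edges.

**Lemma 4.1.** *The vector $\bar g_w=\min\{g_w,2/K\}$ agrees with $g_w$ on all nodes of degree greater than $K$, and $\|\bar g_w\|_M^2\le2/K$.*

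*Proof.* The first claim follows from $g_w(v)\le2/d_v$. We have $\bar g_w(v)^2\le\bar g_w(v)g_w(v)$ at each node and $(\nabla_e\bar g_w)^2\le\nabla_e\bar g_w\,\nabla_eg_w$ on each edge. Summing gives $\|\bar g_w\|_M^2\le\bar g_w^\top Mg_w=\bar g_w(w)\le2/K$. ∎

**Lemma 4.2.** *For some $\eta=C\sqrt{\log n/K}\le1/2$, the output $H$ of $\mathrm{Sample}(t)$ satisfies the following with high probability, for all vectors $x,y$ and nodes $u,w$.*

*(a) $(1-\eta)M\preceq M_H\preceq(1+\eta)M$.*

*(b) $\|\Delta\Omega x\|_\Omega\le\eta\|x\|_\Omega$ and $\|\Delta g_w\|_\Omega\le\eta\sqrt{2/K}$.*

*(c) $\|(\Omega_H-\Omega)x\|_M\le2\|\Delta\Omega x\|_\Omega$, and*

$$
|x^\top(\Omega_H-\Omega-\Omega\Delta\Omega)y|\le2\|\Delta\Omega x\|_\Omega\|\Delta\Omega y\|_\Omega .
$$

*(d) $|(\Omega_H-\Omega)_{uw}|\le C\sqrt{\log n/K^3}$.*

*Proof.* By (3) and $b_e^\top\Omega b_e\le4/d_e$, each summand of $\Omega^{1/2}\Delta\Omega^{1/2}$ has norm at most $4/K$. The sum of their expected squares is at most $(4/K)\Omega^{1/2}L\Omega^{1/2}\preceq(4/K)I$. Matrix Bernstein gives $\|\Omega^{1/2}\Delta\Omega^{1/2}\|\le\eta$.

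This proves (a), and it shows that $\|\Delta x\|_\Omega\le\eta\|x\|_M$ for every $x$. Part (b) follows from $\|\Omega x\|_M=\|x\|_\Omega$, from $\Delta g_w=\Delta\bar g_w$, and from Lemma 4.1.

Part (c) follows from $M\preceq2M_H$, $\Omega_H\preceq2\Omega$ and the identities

$$
\Omega_H-\Omega=\Omega_H\Delta\Omega=\Omega\Delta\Omega+\Omega\Delta\Omega_H\Delta\Omega .
$$

For (d), each summand of $g_u^\top\Delta g_w$ is at most $4/K^2$ in absolute value, by (1) and (3). By Lemma 4.1, the total variance is at most

$$
\frac4{K^2}\sum_{e\in E_K}(\nabla_eg_w)^2\le\frac8{K^3}.
$$

Bernstein's inequality gives $|g_u^\top\Delta g_w|\le C\sqrt{\log n/K^3}$. By (b) and (c), the remainder is at most $4\eta^2/K$, which is of no larger order. ∎

### 4.2 Budgets Adapted to One Vector

To approximate every coordinate of $\Omega q$, we give larger budgets to the nodes near the energy of $\Omega q$. The next lemma shows that smoothing the local energies by the forest matrix produces budgets that serve all coordinates at once.

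**Lemma 4.3.** *Let $H$ be a graph with nonnegative weights and let $\psi$ be a positive vector. For every node $w$,*

$$
\sum_v(\Omega_H)_{wv}\frac{(M_H\psi)_v}{\psi_v}\le1+\ln\frac{\max\psi}{\min\psi}.
$$

*Proof.* Let $L_H$ be the Laplacian of $H$. Applying $1-\psi_u/\psi_v\le\ln\psi_v-\ln\psi_u$ on each edge gives $(M_H\psi)_v/\psi_v\le1+(L_H\ln\psi)_v$. Multiply by the stochastic matrix $\Omega_H$ and use $\Omega_HL_H=I-\Omega_H$. The sum is then at most $1+\ln\psi_w-(\Omega_H\ln\psi)_w$. ∎

> **Algorithm 1: $\mathrm{Refine}(H_1,q,K,R)$**
>
> **Input:** a sample $H_1=\mathrm{Sample}(K\mathbf 1)$ with forest matrix $\Omega_1$, and a vector $q$, which may depend on $H_1$.
>
> 1. If $q=0$, return $H_1$. Otherwise set $x=\Omega_1q/\|q\|_{\Omega_1}$.
> 2. Draw a fresh $H_2=\mathrm{Sample}(K\mathbf 1)$. Set $\hat a_v=\sum(\nabla_ex)^2/p_e$, summing over the edges of $H_2$ that lie in $E_K$ and contain $v$.
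> 3. Set $t=K\mathbf 1+R\,\Omega_1\hat a$ and return a fresh $H=\mathrm{Sample}(t)$.

**Lemma 4.4.** *Let $K\le n$ and $1\le R\le K^3/\log n$. Algorithm 1 makes $O(nK+R)$ expected queries. With high probability, $H_1$ and $H$ satisfy Lemma 4.2, and*

$$
\|(\Omega_H-\Omega)q\|_\infty\le C\log n\,\frac{\|q\|_\Omega}{\sqrt R}.
$$

*Proof.* Assume $q\ne0$ and scale it so that $\|q\|_{\Omega_1}=1$. Condition on $H_1$ satisfying Lemma 4.2. Put $z=\Omega q$ and $\tilde g_w=\Omega_1\mathbf e_w$. Then $\|z\|_M^2=\|q\|_\Omega^2\in[1/2,3/2]$, and

$$
\|x\|_M^2\le2,\qquad \|z-x\|_M\le3\eta,\qquad \|g_w-\tilde g_w\|_M\le\frac{3\eta}{\sqrt K},\qquad 0\le\tilde g_w(v)\le\frac4{d_v}. \tag{4}
$$

The last bound uses $\tilde g_w(v)\le(\Omega_1)_{vv}\le2\omega_{vv}$.

*Cost.* Let $a_v=\sum_{e\in E_K,\,e\ni v}(\nabla_ex)^2$. Then $\mathbb E\hat a=a$ and $\sum_va_v\le4$. Since $\Omega_1$ is doubly stochastic, $\mathbb E\sum_vt_v\le nK+4R$. The excluded event for $H_1$ adds $O(1)$ to the expected cost, since no sample uses more than $n^2$ queries.

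*Budgets.* The number $(\Omega_1\hat a)_w$ is a sum of independent nonnegative terms, one for each $e\in E_K$. By (1), (3) and (4), each term is at most $(d_e/K)(8/d_e)(8/d_e)\le64/K^2$. Chernoff's inequality gives, for all $w$,

$$
(\Omega_1a)_w\le2(\Omega_1\hat a)_w+C\log n/K^2.
$$

Since $R\log n/K^2\le K$, the vector $\psi=K\mathbf 1+R\,\Omega_1a$ satisfies $\psi\le Ct$. Moreover, $M_{H_1}\psi\ge Ra$ and $K\le\psi\le K+4R$. Lemma 4.3 now yields

$$
\sum_v\tilde g_w(v)\frac{a_v}{t_v}\le\frac{C\log n}{R}\qquad\text{for all }w. \tag{5}
$$

*Variance.* Fix budgets $t$ satisfying (5). From now on, $p_e$ and $\Delta$ refer to the last sample, and edge sums run over its uncertain edges. For $e=\{u,v\}$ we have $(\nabla_e\tilde g_w)^2\le\tilde g_w(u)^2+\tilde g_w(v)^2$. Using (3) at each endpoint, followed by (4) and (5), we obtain

$$
\sum_e\frac{(\nabla_ex)^2(\nabla_e\tilde g_w)^2}{p_e}
\le\sum_v\frac{d_v\,\tilde g_w(v)^2a_v}{t_v}\le\frac{C\log n}R .
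$$

Next write

$$
\nabla_ez\,\nabla_eg_w=\nabla_ex\,\nabla_e\tilde g_w+\nabla_ex\,\nabla_e(g_w-\tilde g_w)+\nabla_e(z-x)\,\nabla_eg_w .
$$

By (1) and (3), $(\nabla_ex)^2/p_e\le8/K$ and $(\nabla_eg_w)^2/p_e\le4/K^2$. Hence, by (4),

$$
\operatorname{Var}(g_w^\top\Delta z)\le3\Big(\frac{C\log n}R+\frac8K\cdot\frac{9\eta^2}K+\frac4{K^2}\cdot9\eta^2\Big)=O\Big(\frac{\log n}R\Big).
$$

Each summand of $g_w^\top\Delta z$ has absolute value at most $\sqrt{6/d_e}\,(2/d_e)(d_e/K)\le5K^{-3/2}$. Bernstein's inequality gives $|g_w^\top\Delta z|\le C\log n/\sqrt R$.

Finally, Lemma 4.2(b) and (c) show that $((\Omega_H-\Omega)q)_w$ differs from $g_w^\top\Delta z$ by $O(\eta^2/\sqrt K)=O(K^{-3/2}\log n)$. This is within the claimed bound. ∎

## 5 Sampling Method for Polarization and Disagreement Minimization

In (2), the term $B_Ty$ has small $\ell_1$ norm. The entrywise bounds of Section 4 therefore control how the error varies with $T$. However, the optimum can be much smaller than $J(\emptyset)$, so we first subtract from $s$ the part that $k$ edges might cancel.

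> **Algorithm 2: $\text{PD-Sample}(G,s,k,\epsilon)$**
>
> 1. Query all degrees. For a large constant $C_1$, set $K=C_1(k/\epsilon)^{2/3}\log n$ and $R=C_1k\epsilon^{-2}\log^2n$. If $K>n$, read and return $G$.
> 2. Draw $H_1=\mathrm{Sample}(K\mathbf 1)$.
> 3. Let $\sigma_0$ minimize the convex function $\|s-\sigma\|_{\Omega_1}^2+\|\sigma\|_1^2/(4k)$ over $\sigma\in\mathbb R^V$.
> 4. Return $H=\mathrm{Refine}(H_1,s-\sigma_0,K,R)$.

**Theorem 5.1.** *Let $G$ be a simple unweighted undirected graph with $n$ nodes and at most $m$ edges, $n\le m\le n^2$. Given $s$, $k\ge1$ and $0<\epsilon\le1/2$, one can use $O(Q\log^2n)$ expected queries to construct a weighted subgraph $H$ with the following property. With probability at least $1-1/n$, there is a number $c_H$ such that*

$$
|J_H(T)-c_H-J(T)|\le\epsilon J(T)\qquad\text{for every set $T$ of at most $k$ node pairs.} \tag{6}
$$

*Proof.* We use one of three procedures, according to which term attains the minimum in $Q$. For the first term, read $G$. For the second, use $\mathrm{Sample}(K\mathbf 1)$ with $K=C\epsilon^{-2}\log n$. Lemma 4.2(a) then holds with $\eta\le\epsilon/2$ and persists when $B_TB_T^\top$ is added, which gives (6) with $c_H=0$.

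For the third term, run Algorithm 2. If $K>n$, it returns $G$ at cost $O(nK)$. Otherwise $R\le K^3/\log n$, so Lemma 4.4 applies and the cost is $O(nK+R)$. Put $q=s-\sigma_0$ and

$$
c_H=q^\top(\Omega_H-\Omega)q.
$$

Fix $T$ with $|T|\le k$ and write $J=J(T)$. For every $y$ we have $\|B_Ty\|_1\le2\sqrt k\|y\|_2$. Substitute $\sigma=B_Ty$ in Step 3, where $y$ is the minimizer in (2). Since $\Omega_1\preceq2\Omega$, the optimal value in Step 3 is at most $2J$. Consequently,

$$
\|q\|_\Omega^2\le3J,\qquad\|\sigma_0\|_1^2\le8kJ.
$$

Lemma 4.2(a) gives $J_H(T)\le2J$. Thus the minimizers in (2) for both $G$ and $H$ satisfy $\|y\|_2^2\le2J$. For any such $y$, write $s-B_Ty=q+\sigma$, where $\sigma=\sigma_0-B_Ty$ has $\|\sigma\|_1\le6\sqrt{kJ}$. By Lemmas 4.2(d) and 4.4,

$$
\begin{aligned}
\Big|\|q+\sigma\|_{\Omega_H}^2-\|q+\sigma\|_\Omega^2-c_H\Big|
&\le2\|\sigma\|_1\|(\Omega_H-\Omega)q\|_\infty+\|\sigma\|_1^2\max_{u,w}|(\Omega_H-\Omega)_{uw}|\\
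&\le CJ\Big(\log n\sqrt{k/R}+k\sqrt{\log n/K^3}\Big).
\end{aligned}
$$

This is at most $\epsilon J$ when $C_1$ is large. Evaluating it at each of the two minimizers proves (6). The sampling events used do not depend on $T$. ∎

**Corollary 5.2.** *Under the same assumptions, $\epsilon$-PDMin can be solved with probability at least $1-1/n$ using $O(Q\log^2n)$ expected queries.*

*Proof.* Apply Theorem 5.1 with $\epsilon/3$, and minimize $J_H$ over the $k$-subsets of $E_C$. The shift cancels, so the approximation ratio is at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

The subgraph $H$ does not depend on $E_C$. By (6), it also preserves every decrease $J(\emptyset)-J(T)$ with $|T|\le k$ up to $2\epsilon J(\emptyset)$. One may therefore run the greedy algorithm of [2], or any other selection rule, on $H$.

## 6 Lower Bounds for Optimization Problems in the FJ Model

The hard graph consists of many blocks that look almost alike. A few planted blocks have slightly more cross edges, and their candidate edges are slightly more valuable. We first analyze one block, then show that a good solution must use the planted blocks, and finally bound the cost of finding them.

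### 6.1 A Block with Hidden Edge Swaps

Let $d\ge d_0$, where $d_0$ is a large constant, and let $0\le\kappa\le d/8$ be an integer.

For $\kappa\ge1$, fix a simple $\nu$-regular bipartite graph $F$ with $\kappa$ nodes on each side. We require that $\nu=O(1)$ and that the second smallest adjacency eigenvalue be at least $-\nu+1/4$. Such graphs exist for every $\kappa$. By Friedman's theorem [13], for all large $\kappa$ some simple 4-regular graph on $\kappa$ nodes has all eigenvalues but the largest at most $2\sqrt3+0.1$ in absolute value. Take its bipartite double cover. For the finitely many remaining $\kappa$, take the complete bipartite graph.

A *block* has *inner nodes* $i^+,i^-$ for $1\le i\le d$, two *gates* $\alpha^+,\alpha^-$, and two sets $P^+,P^-$ of $\kappa$ *ports* each. Its edges are as follows.

- Each of the $\Lambda=\binom d2$ pairs $\{i,j\}$ has a hidden bit $X_{ij}$. If the bit is $0$, the edges $i^+j^+$ and $i^-j^-$ are present. If it is $1$, the edges $i^+j^-$ and $i^-j^+$ are present.
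- The gate $\alpha^+$ is adjacent to all $i^+$ and to $P^+$. Likewise, $\alpha^-$ is adjacent to all $i^-$ and to $P^-$.
- A copy of $F$ joins $P^+$ to $P^-$.

In the list of $i^\pm$, a fixed position holds either $j^+$ or $j^-$. Degrees do not depend on the bits, and **the answer to any query depends on at most one bit**.

Put $w_0=\lfloor d/8\rfloor$ and $w_1=w_0+\lfloor\sqrt{w_0}\rfloor\le d/4$. A *null* block has exactly $w_0$ ones, and a *planted* block has exactly $w_1$ ones. Their positions are uniformly random.

View $X$ as a symmetric matrix with zero diagonal. On vectors with opposite values at $i^+$ and $i^-$, the principal submatrix of $M$ on the inner nodes acts as

$$
S=(d+2)I-\mathbf 1\mathbf 1^\top+2X.
$$

Define $\rho=\mathbf 1^\top S^{-1}\mathbf 1/d$, and let $\rho_j=1/(2+4w_j/d)$ for $j=0,1$. Then $\rho_0-\rho_1\asymp d^{-1/2}$.

**Lemma 6.1.** *A block with $w_j$ ones always has $\rho_j\le\rho\le1/2$. Moreover, $\mathbb E[\rho-\rho_j]\le2/d$.*

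*Proof.* We have

$$
x^\top Sx=2\|x\|^2+\sum_{\{i,l\}:X_{il}=0}(x_i-x_l)^2+\sum_{\{i,l\}:X_{il}=1}(x_i+x_l)^2.
$$

Hence $S\succeq2I$ and $\rho\le1/2$. Let $\Pi$ be the projection onto $\mathbf 1^\perp$. The Laplacian of the graph of ones has trace $2w_j\le d/2$, so it is at most $(d/2)\Pi$. The Laplacian of the complete graph is $d\,\Pi$. Therefore $S\succeq I+(d/2)\Pi$.

Let $u=\mathbf 1/\sqrt d$, so that $u^\top Su=1/\rho_j$. The vector $y=u-\rho_jSu$ is orthogonal to $u$ and equals $-2\rho_j\Pi Xu$. Expanding $u=y+\rho_jSu$ gives

$$
\rho-\rho_j=y^\top S^{-1}y\in\big[0,\ 2\|Xu\|^2/d\big].
$$

Finally, $\|Xu\|^2$ is the average squared row sum of $X$. Each row sum is hypergeometric with mean at most $1/2$, so its second moment is at most $1$. ∎

Define

$$
\tau=\frac1{1+\kappa+d(1-\rho)},\qquad\beta=\mathbf e_{\alpha^+}-\mathbf e_{\alpha^-},\qquad\chi=\mathbf 1_{P^+}-\mathbf 1_{P^-}.
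$$

For $\rho\in[0,1/2]$, we have $1/(3d)\le\tau\le2/d$ and $\partial\tau/\partial\rho=d\tau^2\asymp1/d$.

Let $M_{\rm c}$ be the principal submatrix of $M$ on the inner nodes and gates. By symmetry, $M_{\rm c}^{-1}\beta$ has opposite values on the two sides. Eliminating the inner nodes shows that

$$
(M_{\rm c}^{-1}\beta)_{\alpha^\pm}=\pm\tau. \tag{7}
$$

The next lemma says that the cheapest way to inject current at the ports is to use all of them equally.

**Lemma 6.2.** *Let $\kappa\ge1$ and $\mu=1/(2+2\nu-\kappa\tau)\le1/3$. For every real $\zeta$ and every vector $\varphi$ supported on the ports,*

$$
\|\zeta\beta+\varphi\|_\Omega^2\ \ge\ \|\zeta\beta\|_\Omega^2+2\zeta\tau\mu\,\chi^\top\varphi+\mu\|\varphi\|_2^2,
$$

*with equality when $\varphi$ is a multiple of $\chi$. Also $\|\zeta\beta\|_\Omega^2\le6\zeta^2/d$.*

*Proof.* The Schur complement of $M$ onto the ports is $\Sigma=(2+\nu)I-A_F-D_{\rm c}$, where $A_F$ is the adjacency matrix of $F$ and $D_{\rm c}\succeq0$ comes from eliminating the other nodes. By (7), $D_{\rm c}\chi=\kappa\tau\chi$. Since $A_F\chi=-\nu\chi$, we get $\Sigma\chi=\mu^{-1}\chi$.

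On $\chi^\perp$, the eigenvalues of $\Sigma$ are at most $2+2\nu-1/4$. As $\kappa\tau\le1/4$, it follows that $\Sigma^{-1}\succeq\mu I$. Block elimination and (7) give

$$
\|\zeta\beta+\varphi\|_\Omega^2=2\zeta^2\tau+\|\varphi+\zeta\tau\chi\|_{\Sigma^{-1}}^2 .
$$

Expanding the last term proves the inequality and its equality case. For $\varphi=0$, the right side is $2\zeta^2\tau(1+\kappa\tau\mu)\le6\zeta^2/d$. ∎

### 6.2 Hard Instances

An instance has $N$ blocks with $\ell$ candidate edges each. If $k=1$, we take $\ell=1$ and $\kappa=0$. Otherwise $\ell=2\kappa$ is even and $2\le\ell\le\min\{k,d/4\}$. Put $g=\lfloor k/\ell\rfloor$ and $k_0=g\ell$, so that $k/2<k_0\le k$.

Call $(d,\ell,N)$ *admissible* if, in addition, $N$ is a multiple of $g$ and

$$
N\ge C_*g,\qquad5Nd\le n,\qquad2Nd^2\le m,\qquad\text{where }C_*=2\cdot10^5 .
$$

Divide the blocks into $g$ equal batches. In each batch, independently, one uniformly random block is planted and the others are null. All remaining nodes are isolated, including two *hubs* $h^+,h^-$. Admissibility ensures that the construction fits within $n$ nodes and $m$ edges. The opinions are

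$$
s=k(\mathbf e_{h^+}-\mathbf e_{h^-})+\zeta\sum_{\rm blocks}\beta,\qquad\zeta=\sqrt{kd/N}.
$$

They sum to zero. Since $k\le2g\ell\le gd/2$, we have $\zeta/d\le1/100$.

For $k=1$, the candidate of a block is $h^+\alpha^+$. For $k\ge2$, its candidates join $h^+$ to each node of $P^+$ and $h^-$ to each node of $P^-$.

We also include $k-k_0$ *filler* candidates. These join each of $\lfloor(k-k_0)/2\rfloor$ further isolated nodes to both hubs, and they include $h^+h^-$ if $k-k_0$ is odd. Let $T^*$ consist of all fillers and all candidates of planted blocks. Then $|T^*|=k$.

**Lemma 6.3.** *Let $\Gamma=\ell d^{-3/2}+\sqrt{k/(Nd^2)}$. There is an absolute constant $c_1>0$ such that, with probability at least $0.99$, every $k$-set $T\subseteq E_C$ with at most $k_0/2$ candidates of planted blocks satisfies $J(T)\ge(1+c_1\Gamma)J(T^*)$.*

*Proof.* We assign a value $W_e$ to each candidate so that, for all $k$-sets $T$,

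$$
J(T)-J(T^*)\ge\sum_{e\in T^*}W_e-\sum_{e\in T}W_e,\qquad J(T^*)\le18k. \tag{8}
$$

The value of a block candidate will be a function $W(\rho)$ of its block, with

$$
-W'(\rho)\asymp(\ell+\zeta)/d\qquad\text{on }[0,1/2]. \tag{9}
$$

Each filler will have value at least $\max W$.

*Values for $k\ge2$.* Orient the candidates away from $h^+$ and toward $h^-$, and consider the minimum in (2). For the candidate $h^+h^-$, let $y_e$ denote twice its flow. The two hubs then contribute at least $(2k-\sum_ey_e)^2/2$. The filler nodes contribute a nonnegative amount. Applying Lemma 6.2 to each block gives

$$
J(T)\ge\mathcal E+\min_y\Big\{\tfrac12\Big(2k-\sum_{e\in T}y_e\Big)^2+\sum_{e\in T}(r_ey_e^2+2\pi_ey_e)\Big\}. \tag{10}
$$

Here $\mathcal E=\sum_{\rm blocks}\|\zeta\beta\|_\Omega^2\le6k$ does not depend on $T$. For a block candidate, $(r_e,\pi_e)=(1+\mu,\zeta\tau\mu)$. For $h^+h^-$ this pair is $(1/4,0)$, and for the other fillers it is $(1,0)$. In all cases $3/4\le1/r_e\le4$ and $0\le\pi_e\le1/10$.

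For $T=T^*$, the minimizer in (10) is $y_e=(\theta-\pi_e)/r_e$, where

$$
\theta=\frac{2k+\sum_{e\in T^*}\pi_e/r_e}{2+\sum_{e\in T^*}1/r_e}\in[1/3,3].
$$

This flow is constant on each planted block, is balanced at each filler node, and has equal totals at the two hubs. Hence (10) is an equality for $T^*$.

Keep this $\theta$ fixed. For any $T$, use $\frac12Y^2\ge2\theta Y-2\theta^2$ with $Y=2k-\sum_ey_e$, and then minimize over each $y_e$ separately. We obtain

$$
J(T)\ge\mathcal E+4k\theta-2\theta^2-\sum_{e\in T}W_e,\qquad W_e=\frac{(\theta-\pi_e)^2}{r_e},
$$

with equality for $T^*$. This proves (8).

Fillers have value at least $\theta^2$, while $W(\rho)=(\theta-\zeta\tau\mu)^2/(1+\mu)\le\theta^2$. We have $\mu\asymp1$, $\partial\mu/\partial\tau=\kappa\mu^2\asymp\ell$, and $\partial(\zeta\tau\mu)/\partial\tau\asymp\zeta$. Also $\theta-\zeta\tau\mu\asymp1$. These estimates prove (9), uniformly in $\theta\in[1/3,3]$.

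*Values for $k=1$.* There are no ports, so (7) gives $z_{\alpha^+}=\zeta\tau$ and $J(\emptyset)\le6$. On vectors with equal values on the two sides, $M$ does not depend on the bits. Thus $\omega_{\alpha^+\alpha^+}=(\tau+\tau')/2$, where $\tau'\in[0,1]$ depends only on $d$. By the Sherman–Morrison formula, adding a block's candidate decreases the index by

$$
W(\rho)=\frac{(1-\zeta\tau)^2}{2+(\tau+\tau')/2}.
$$

Both (8) and (9) follow.

*The gap.* Let $D=W(\rho_1)-W(\rho_0)$. By (9), $D\asymp(\ell+\zeta)d^{-3/2}=\Gamma$. By Lemma 6.1, null candidates have value at most $W(\rho_0)$, and planted candidates have value at most $W(\rho_1)$.

By Markov's inequality, with probability at least $0.99$ the average of $\rho-\rho_1$ over the planted blocks is at most $200/d$. For $d_0$ large, (9) then shows that their average value is at least $W(\rho_1)-D/4$.

Let $W_{\rm f}$ be the total value of the fillers. The set $T^*$ has value at least $W_{\rm f}+k_0(W(\rho_1)-D/4)$. A set with at most $k_0/2$ planted candidates has value at most $W_{\rm f}+k_0(W(\rho_1)-D/2)$. The difference is at least $k_0D/4\ge kD/8$, and (8) completes the proof. ∎

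### 6.3 Cost of Finding the Planted Blocks

**Lemma 6.4.** *There is an absolute constant $c_2>0$ with the following property. On the random instance with admissible parameters, an algorithm making at most $c_2Nd^2$ queries outputs more than $k_0/2$ candidates of planted blocks with probability at most $0.24$.*

*Proof.* Fix the algorithm's randomness, and answer each query by revealing its bit. Within a block, the unrevealed bits are exchangeable. We may therefore generate a random string of the correct weight for each block and reveal it from left to right, whichever new positions are requested.

Let $\lambda=\lfloor\Lambda/1600\rfloor$. We first show that the first $\lambda$ symbols of a null block and of a planted block are within total variation distance $0.06$.

Stop reading as soon as more than $w_0/2$ ones have appeared. For a null block this happens with probability at most $1/800$, by Markov's inequality. Before stopping, suppose that $i$ ones have appeared among $j$ symbols. The next symbol is one with probability $p=(w_0-i)/(\Lambda-j)$ in a null block, and with probability $p'=(w_1-i)/(\Lambda-j)\le1/2$ in a planted block. The Kullback–Leibler divergence of this step is at most

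$$
\frac{(p-p')^2}{p'(1-p')}\le\frac{2(w_1-w_0)^2}{(\Lambda-j)(w_1-i)}\le\frac8\Lambda .
$$

The stopped strings thus have divergence at most $1/200$. Pinsker's inequality bounds their distance by $0.05$. Adding the stopping probability proves the claim.

Say that a block is *opened* when more than $\lambda$ of its bits are requested. At the end, also declare opened, in index order, every block with at least a quarter of its candidates in the output. There are at most $4k/\ell\le8g$ of these. For small $c_2$, at most $c_2Nd^2/\lambda+8g\le N/10^4$ blocks are opened in total.

Fix a batch, and consider the experiment in which its planted block is replaced by a null block. In this experiment the run is independent of the planted position. That position is therefore among the first $N/(100g)$ blocks opened in the batch with probability at most $0.01$.

Couple the two experiments so that the first $\lambda$ symbols of this block agree with probability at least $0.94$. When they agree, the runs coincide until the block is opened. In the real run, the planted block is thus among the first $N/(100g)$ opened in its batch with probability at most $0.07$.

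At most $g/100$ batches contain more than $N/(100g)$ opened blocks. Hence the expected number of opened planted blocks is at most $0.08g$. An output with more than $k_0/2$ planted candidates contains at least a quarter of the candidates in more than $g/3$ planted blocks. Markov's inequality finishes the proof. ∎

**Theorem 6.5.** *There is an absolute constant $c_0>0$ such that the following holds whenever $n\le m\le n^2$, $1\le k\le c_0n$ and $0<\epsilon\le c_0$. Every randomized algorithm that solves $\epsilon$-PDMin with probability at least $2/3$, on all simple unweighted undirected graphs with $n$ nodes and at most $m$ edges, makes $\Omega(Q)$ queries in the worst case. This holds even if all degrees are known.*

*Proof.* By Lemmas 6.3 and 6.4, admissible parameters with $c_1\Gamma>\epsilon$ give a lower bound of $c_2Nd^2$. Put

$$
K_*=\min\{m/n,\ \epsilon^{-2},\ (k/\epsilon)^{2/3}\}\in[1,n],\qquad Z=\min\{m,\ k\epsilon^{-2}\}.
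$$

Since $Q\le nK_*+Z$, it suffices to prove the bound $\Omega(nK_*)$, and to prove $\Omega(Z)$ when $Z>nK_*$. We choose a small constant $\delta$ first, and then a sufficiently small $c_0$. In both cases $\ell$ is the largest allowed value, so $\ell\ge\min\{k,d\}/8$.

*Many small blocks.* Take $d=\max\{d_0,\lfloor\delta K_*\rfloor\}$, and let $N$ be the largest multiple of $g$ that is at most $n/(5d_0d)$.

We have $g\le8+8k/d$, $d\le\max\{d_0,\delta n\}$, $k\le c_0n$ and $n\ge1/c_0$. Hence $N\ge C_*g$ and $N\asymp n/d$. Clearly $5Nd\le n$, and $2Nd^2\le m$ because $d\le d_0m/n$. The parameters are admissible, and

$$
\Gamma\ge\tfrac18\min\{kd^{-3/2},\ d^{-1/2}\}.
$$

If $d=d_0$, this is a positive constant, so $c_1\Gamma>\epsilon$ for small $c_0$. Otherwise $d\le\delta K_*$, so $\Gamma\ge\epsilon/(8\sqrt\delta)$ and $c_1\Gamma>\epsilon$ for small $\delta$. We obtain the bound $\Omega(nd)=\Omega(nK_*)$.

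*Few large blocks.* Suppose that $Z>nK_*$. Then $K_*<m/n$ and $K_*<\epsilon^{-2}$. Therefore $K_*=(k/\epsilon)^{2/3}$ and $k<\epsilon^{-2}$, which imply $K_*>k$. Hence $Z>nk\ge k^2/c_0$.

Take $d=\lfloor\delta\sqrt Z\rfloor$ and $N=C_*$. For small $c_0$ we have $d\ge\max\{d_0,4k\}$, so $g=1$. Since $Z\le m\le n^2$, the parameters are admissible for small $\delta$. Finally,

$$
\Gamma\ge\sqrt{k/(Nd^2)}\ge\frac{\epsilon}{\delta\sqrt{C_*}},
$$

so $c_1\Gamma>\epsilon$ for small $\delta$. We obtain the bound $\Omega(d^2)=\Omega(Z)$. ∎

### 6.4 Other Accuracy Criteria

The same blocks show that the shift in (6) cannot in general be removed, and that two other multiplicative guarantees allow no savings in queries. In the weighted opinion minimization problem OpMin of [1], one sets $k$ uncentered opinions to zero so as to minimize $\frac1n c^\top z$, for a given $c\in[0,1]^n$.

**Proposition 6.6.** *Let $n$ be large, and require success probability $2/3$.*

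*(a) For some $\epsilon=\Theta(n^{-1/2})$, estimating $J(\emptyset)$ within a factor $1\pm\epsilon$ on $n$-node graphs takes $\Omega(n^2)$ queries. For the same $\epsilon$ and $k=1$, $\epsilon$-PDMin takes $O(n^{4/3}\log^2n)$ queries.*

*(b) Let $k=1$ and $n\le m\le n^2$. Approximating the maximum of $J(\emptyset)-J(T)$ within any finite factor, by a choice of $T$, takes $\Omega(m)$ queries. So does finding a solution of OpMin within any finite factor.*

*Proof.* (a) Use one block with $\kappa=0$, $d=\lfloor n/2\rfloor-1$ and $s=\beta$. Then $J(\emptyset)=2\tau$. By Lemma 6.1 and Markov's inequality, with probability $0.99$ a planted block has an index smaller than that of every null block by a factor $1-\Omega(d^{-1/2})$. By the proof of Lemma 6.4, $\lambda=\Omega(n^2)$ queries distinguish the two cases with advantage at most $0.06$. The upper bound is Corollary 5.2.

(b) Use two blocks with $\kappa=0$ and $d=\lfloor\sqrt m/5\rfloor$. Set exactly one of their $2\Lambda$ bits to one, uniformly at random. One block is connected, and the two sides of the other are disconnected. With $\Lambda/5$ queries, an algorithm sees the one with probability at most $0.1$. Its answer on the all-zero transcript names the connected block with probability at most $1/2$. So it identifies that block with probability at most $0.6$.

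For the decrease of the index, give the positive sides opinion $1$ and all other nodes opinion $0$. The two candidates join an isolated hub to the two negative gates. Only the candidate in the connected block gives a positive decrease.

For OpMin, let $c$ indicate the positive sides, and give opinion $1$ only to the two negative gates. The objective becomes zero exactly when the negative gate of the connected block is chosen.

In both problems, a finite approximation factor identifies the connected block. ∎

## 7 Conclusions

For $k/n$ and $\epsilon$ below an absolute constant, we determined the worst-case query complexity of $\epsilon$-PDMin up to a factor $O(\log^2n)$, jointly in $n$, $m$, $k$ and $\epsilon$. For a fixed number of added edges, it is $\widetilde\Theta(\min\{m,\ n\epsilon^{-2/3}+\epsilon^{-2}\})$. Thus the cost $\epsilon^{-2}$ need not be paid at every node, while the cost $\epsilon^{-2/3}$ per node cannot be avoided unless reading the graph is cheaper.

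Our results concern unweighted undirected graphs, and they do not bound the time needed to optimize on the sampled subgraph. They also take the worst case over candidate sets, and the many-block instances use $\Theta(N\ell)$ candidates. The exact dependence on $|E_C|$ remains open.

## Appendix: Concentration Inequalities

We use the following standard forms; see [14]. Each holds with probability at least $1-n^{-10}$ for an absolute constant $C$.

**Bernstein's inequality.** Let $Y_i$ be independent centered symmetric matrices of dimension at most $n$, including the scalar case. If $\|Y_i\|\le a$ and $\|\sum_i\mathbb EY_i^2\|\le v$, then

$$
\Big\|\sum_iY_i\Big\|\le C\big(\sqrt{v\log n}+a\log n\big).
$$

**Chernoff's inequality.** If $Y_i\in[0,a]$ are independent, then

$$
\sum_i\mathbb EY_i\le2\sum_iY_i+Ca\log n.
$$
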